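# Spurious cycles of the iterated nearest neighbor forecast for first order autoregressive processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-horizon forecast obtained by iterating the $k$ nearest neighbor regression estimate, with one lag and equal weights. The $n$ observations come from a smooth, nondegenerate, contracting autoregression with Gaussian innovations, for instance white noise or a linear AR(1). We assume $n^{2/3+\eta}\le k\le n^{1-\eta}$ for some $\eta>0$. We prove that, with probability tending to one, the forecast does not converge. It ends in a cycle with period of order $n/k$ and amplitude of order $n/k^2$. The ratio of the period to the number of distinct forecasts is asymptotically uniform. Along subsequences, the rescaled cycle fills an attractor of an iterated Brownian path, and its length has a limit law of mixed Rayleigh type.

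**Keywords:** nearest neighbor, multi-step forecast, spurious cycle, random mapping, Brownian motion.

**JEL:** C14 - C22 - C53.

## 1 Introduction

The theory of the $k$ nearest neighbor ($k$-NN) regression estimate describes its error in one step. For independent data, Stone (1977) proved consistency, and Mack (1981) obtained the bias, the variance and asymptotic normality. Time series were treated by Yakowitz (1987) and Rakotomarolahy (2012). More recently, Gao, Hou and Lin (2026) studied neighbor radii under dependence.

In his application to Euro Area indicators, Rakotomarolahy (2012) reports that ARMA forecasts flatten as the horizon grows, whereas $k$-NN forecasts keep moving. This suggests a question. Suppose that multi-step forecasts are produced by feeding each forecast back into the estimate. Does the $k$-NN forecast keep moving even when the true regression function drives every point to an equilibrium? If so, for how long and by how much?

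With equal weights the estimate takes finitely many values, so the forecast is eventually periodic. When the regression function is a contraction, consistency might suggest a period of one. For Gaussian first order autoregressions, and $k$ a power of $n$ between $n^{2/3}$ and $n$, we show that the period has order $n/k$.

We know of no earlier result on this period. Work on analog forecasting concerns short horizons (Platzer et al., 2020) or the discontinuity of the forecast map (Bach et al., 2024, Section 14.2). The closest results concern mappings with independent values. Harris (1960) gives the Rayleigh and uniform limits for a uniform random mapping, and Aldous and Pitman (2001) treat non-uniform ones. Kim et al. (2010) prove a birthday bound for Markov chains. Grebogi, Ott and Yorke (1988) use the same picture heuristically for rounded chaotic maps.

These results do not apply directly here, because adjacent values of the estimate share $k-1$ responses, and each response is also a regressor. We also need to understand the iteration of one Brownian path, a problem raised by Kloeckner and Mihalache (2022, Section 1.3.2).

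Section 2 states and proves the results. Section 3 applies them to the usual choices of $k$, and Section 4 concludes.

## 2 Iterated nearest neighbor forecast

We observe $X_0,\dots,X_n$. Let $m_n(x)$ be the average of the responses $X_{i+1}$ over the $k$ indices $i<n$ for which $X_i$ is nearest to $x$, with ties broken to the right. The forecasts are
$$\hat x_0=X_n,\qquad \hat x_{t+1}=m_n(\hat x_t).$$
Let $\rho_n$ be the number of distinct values among $\hat x_1,\hat x_2,\dots$. Let $\mathcal O_n$ be the final cycle and $\Pi_n$ its period.

**Assumption 2.1.** The process is stationary and $X_{t+1}=m(X_t)+\varepsilon_{t+1}$, with i.i.d. standard normal innovations. The function $m$ is $C^2$, with $m(0)=0$ and $\sup|m'|<1$. Either $m\equiv0$, or $m'$ is nonzero at $0$ and almost everywhere.

**Assumption 2.2.** For some $\eta>0$, $n^{2/3+\eta}\le k\le n^{1-\eta}$.

The position of the fixed point and the unit variance are normalizations. Let $h$ be the stationary density, which is smooth and positive. Put
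$$\theta=m'(0),\qquad r=\frac{k}{nh(0)},\qquad s=\frac2{kr}=\frac{2nh(0)}{k^2},\qquad \delta=\frac{r^2}2 .$$

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold. For every $\epsilon>0$ there is $M$ such that, for large $n$, with probability at least $1-\epsilon$,*
$$\frac{n}{Mk}\le\Pi_n\le\rho_n\le\frac{Mn}{k},\qquad \frac{n}{Mk^2}\le\operatorname{diam}\mathcal O_n\le\frac{Mn}{k^2}.$$
*Moreover, $\Pi_n/\rho_n$ converges in distribution to the uniform law on $[0,1]$.*

Let $B$ be a two-sided Brownian motion and $c$ an independent standard normal variable. In this paper a *Brownian map* is a random function $F:\mathbb R\to\mathbb R$ whose law is absolutely continuous with respect to that of $u\mapsto c+\theta u+B(u)$. An *ergodic density* of $F$ is the Lebesgue density of an ergodic $F$-invariant probability.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold. There are random centers $z_n$, tending to $0$ in probability, such that every subsequence has a further subsequence along which the following hold jointly in distribution.*

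*(i) The map $u\mapsto(m_n(z_n+su)-z_n)/s$ converges locally uniformly to a Brownian map $F$.*

*(ii) The uniform law on $(\mathcal O_n-z_n)/s$ converges to $g(u)\,du$, where $g$ is a continuous, compactly supported ergodic density of $F$. The set itself converges to the support of $g$ in Hausdorff distance.*

*(iii) We have*
$$\frac kn\,(\rho_n,\Pi_n)\longrightarrow\frac{2h(0)}{\sqrt3\,\|g\|_2}\,(\mathcal R,\ \mathcal R\,\mathcal U).$$
*Here $\mathcal R$, $\mathcal U$ and $(F,g)$ are independent, $\mathbb P(\mathcal R>x)=e^{-x^2/2}$ for $x\ge0$, and $\mathcal U$ is uniform on $[0,1]$.*

The proof rests on two observations. First, as $x$ moves, $m_n(x)$ performs a random walk. Its fluctuations balance the contraction on the scale $s$, which contains about $(n/k)^2$ steps. Second, given the sums over $k+1$ neighbors, the values of the $k$-NN estimate are essentially independent, as in Lévy's midpoint construction of Brownian motion. The forecast then behaves as a Markov chain until it repeats, and we are left with a birthday problem.

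**Conventions.** We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le b\log^Cn$ for a constant $C$ and large $n$. Events whose probability tends to zero are discarded. The standard normal density is $\phi$, and $\ell=\lceil\log^3n\rceil$.

In $s\ll k^{-1/2}\ll r\ll1$, each ratio is at most a negative power of $n$. Fix $w=rn^{-\eta'}$, with $\eta'>0$ so small that $r^2+k^{-1/2}\le wn^{-\eta'}$.

We use the local limit theorem in the following standard form (see Petrov, 1975, Chapter VII). Consider independent variables whose densities and centered third absolute moments are bounded by $C_0$. Their characteristic functions have modulus at most $e^{-c_1\min(t^2,1)}$. The density of their standardized sum is bounded, and it tends uniformly to $\phi$ as the number of terms grows. The constants and the rate depend only on $C_0$.

### 2.1 Structure of the sample

Sort $X_0,\dots,X_{n-1}$ as $\dots<U_0\le0<U_1<\dots$, and let $Y_j$ be the response of $U_j$. On the *cell*
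$$C_j=\Big[\tfrac12(U_j+U_{j+k}),\ \tfrac12(U_{j+1}+U_{j+k+1})\Big)$$
we have $m_n=S_j/k$, where $S_j=Y_{j+1}+\dots+Y_{j+k}$. Let $W=\{j_0,\dots,j_1\}$ index the cells that meet $[-w,w]$. Put $\nu(I)=\#\{i<n:X_i\in I\}$.

**Lemma 2.1.** *The following hold with probability tending to one.*

*(a) For all intervals $I$, both $\nu(I)-n\int_Ih$ and $\sum_{X_i\in I}\varepsilon_{i+1}$ are $\tilde O(1+\nu(I)^{1/2})$.*

*(b) Uniformly on any fixed compact set, the neighbors of $x$ are within $O(r)$ of $x$, and $m_n(x)=m(x)+o(w)$. Hence $\hat x_t=m^t(X_n)+o(w)$ uniformly in $t$, where $m^t$ is the $t$-th iterate.*

*(c) Uniformly for $j\in W$, we have $U_j\sim-r/2$ and $U_{j+k+1}\sim r/2$. In units of $s$, any $N$ consecutive cells of $W$ have total length $(1+o(1))N\delta+\tilde O(\delta)$. If $N\ge1/r$, their squared lengths sum to $(\frac32+o(1))N\delta^2$.*

In particular, $1/\delta\ll\#W\ll k$.

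*Proof.* Two copies of the chain driven by the same innovations approach each other geometrically. So the chain is geometrically $\beta$-mixing, with a sub-Gaussian marginal. Each residue class of times modulo $\ell$ is therefore within $n^{-10}$ of an i.i.d. sample in total variation. Bernstein's inequality gives the first bound in (a). The second follows from the martingale $\exp(\lambda\sum_{X_i\in I}\varepsilon_{i+1}-\lambda^2\nu(I)/2)$. For uniformity in $I$, take a union bound over endpoints in $n^{-4}\mathbb Z\cap[-\log n,\log n]$, a grid that separates the observations.

The neighbors of $x$ fill an interval symmetric about $x$. Part (a) and Taylor's formula thus give $m_n-m=\tilde O(r^2+k^{-1/2})$. Since $m$ is a contraction, (b) follows. Part (a) also gives all of (c) except its last sentence.

For that sentence, cut the line into bins of width $n^{-2/3}$. The joint density $f$ of the sample satisfies $\int|\nabla\sqrt f|^2=O(n)$. By Poincaré's inequality on cubes, $\sqrt f$ is within $O(n^{-1/6})$ in $L^2$ of a function constant on products of bins. Up to $o(1)$ in total variation, we may therefore redraw every point uniformly in its bin.

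Each bin meeting $[-r,r]$ contains $(1+o(1))h(0)n^{1/3}$ points. The gaps inside these bins can then be written as $(1+o(1))E_j/(nh(0))$, uniformly, with i.i.d. standard exponential $E_j$. Among $N$ consecutive gaps, only $O(1+Nn^{-1/3})$ cross a bin boundary, and each gap is $\tilde O(1/n)$.

The length of $C_j$ is the mean of gaps $j$ and $j+k$, and $\mathbb E[((E_1+E_2)/2)^2]=3/2$. In a run shorter than $k$ no gap is used twice. Rosenthal's inequality and a union bound over runs finish the proof. ∎

We next separate responses from regressors. Let $\bar x$ be the multiple of $r$ nearest to $X_n$. Let $H$ be the set of points within $r\log n$ of $\{m^t(\bar x):t\ge0\}$. It contains $[-r,r]$ and has measure $|H|\lesssim r$. By Lemma 2.1(b), it contains the neighbor interval of every forecast.

Call a time $i\le n-\ell-1$, and its response $X_{i+1}$, *free* if
$$|X_i|\le r,\qquad X_{i+1},\dots,X_{i+\ell}\notin H,\qquad |X_{i+1}|,\,|X_{i+\ell+1}|\le\log n .$$
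Its *block* is $\{i+1,\dots,i+\ell\}$. Blocks are disjoint, are not adjacent, and do not contain $n$.

Let $\mathcal H$ be generated by the set of free times and the observations outside blocks. It determines $H$, the regressors in $H$, and those of their responses that are not free. Put $\bar\varepsilon_{i+1}=\mathbb E[\varepsilon_{i+1}\mid\mathcal H]$.

**Lemma 2.2.** *Given $\mathcal H$, the free responses are independent, with densities*
$$(1+\tilde O(r))\,\phi(y)\,\mathbf 1\{y\notin H,\ |y|\le\log n\}.\tag{2.1}$$
*With probability tending to one, for all intervals $I\subset[-r,r]$,*
$$\#\{i\text{ not free}:X_i\in I\}\lesssim1+r\nu(I),\qquad \sum_{X_i\in I}\bar\varepsilon_{i+1}=\tilde O\big(1+\sqrt{r\nu(I)}\big).\tag{2.2}$$

*Proof.* Given the values outside blocks, the constraints on the blocks are separate. Independence thus follows from the Markov property. On the allowed set, the density of $X_{i+1}$ is proportional to $\phi(y-m(X_i))\,\tau(y,X_{i+\ell+1})$. Here $\tau$ is the $\ell$-step transition density restricted to paths whose intermediate points avoid $H$.

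It suffices to show that $\tau(y,x)=(1+\tilde O(r))h(x)$ for $|x|,|y|\le\log n$. In this range $h(x)\ge e^{-\log^2n}$. By coupling, the unrestricted transition density is $h(x)+O(e^{-c_1\log^3n})$. Paths leaving $[-\log^2n,\log^2n]$ contribute $O(e^{-c_1\log^4n})$.

Near the remaining paths, the logarithm of the path density has partial derivatives $O(\log^2n)$. So the conditional density of one coordinate given the others is $O(\log^2n)$ there. Visits to $H$ therefore remove a fraction $O(\ell|H|\log^2n)\lesssim r$. This proves (2.1).

For (2.2), fix one of the polynomially many possible sets $H$ and ignore the last $\ell$ times. Given $X_0,\dots,X_i$ with $|X_i|\le r$, the time $i$ fails to be free with probability $\tilde O(r)$. In that case $\bar\varepsilon_{i+1}=\varepsilon_{i+1}$. Otherwise
$$\bar\varepsilon_{i+1}=\mathbb E[\varepsilon_{i+1}\mid X_i,\ X_{i+\ell+1},\ i\text{ free}]=\tilde O(r).$$
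Thus $\bar\varepsilon_{i+1}$ is a function of $X_i,\dots,X_{i+\ell+1}$. Given $X_0,\dots,X_i$, it has mean zero and variance $\tilde O(r)$. The same is true of the centered indicator that $i$ is not free.

Along residue classes modulo $\ell+1$ these variables are martingale differences. Truncate them at $\log n$, apply the martingale Bernstein inequality (Freedman, 1975), and take a union bound over $H$ and $I$. ∎

### 2.2 Reduction to a random mapping

Call $j\in W$ *good* if both responses in the *pair* $(Y_j,Y_{j+k+1})$ are free, and *frozen* otherwise. By (2.2), any $N$ consecutive cells include $\tilde O(1+rN)$ frozen ones. Define
$$T_j=Y_j+\dots+Y_{j+k},\qquad D_j=T_{j+1}-T_j=Y_{j+k+1}-Y_j,\qquad \Sigma=\sum_{j\text{ good}}Y_j .$$
Let $\mathcal G_0$ be generated by $\mathcal H$, the good differences $D_j$, and the free responses outside good pairs. Let $\mathcal G$ be generated by $\mathcal G_0$ and $\Sigma$.

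For $j_0\le j\le j_1+1$, the sum $T_j$ contains exactly one member of each pair. It is therefore $\mathcal G$-measurable. So is $S_j=T_j-Y_j$ when $j$ is frozen.

Given $\mathcal G_0$, the good $Y_j$ are independent. We may assume that all $|D_j|\le\log n$. By (2.1), the conditional density of $Y_j$ is then at most $1+\tilde O(r)$ times the $\mathcal N(-D_j/2,1/2)$ density. It vanishes for $|y+D_j/2|>\log n$.

Let $(Y'_j)$ be a copy of these variables, independent of the sample given $\mathcal G_0$. Let $m_n'$ equal $(T_j-Y_j')/k$ on good cells and $m_n$ elsewhere.

**Lemma 2.3.** *Replacing $m_n$ by $m_n'$ changes the joint law of $\mathcal G$ and the first $r^{-1}\log n$ forecasts by $o(1)$ in total variation.*

*Proof.* By Lemma 2.1(b), under either map the forecast reaches the cells of $W$ in $O(\log n)$ steps and stays there. We first show that its path up to that time is determined by $\mathcal G$.

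Suppose that $j\notin W\cup(W-k)\cup(W+k+1)$. Then $S_j$ contains all or none of the first members of the pairs, and all or none of the second members. So it is enough that the forecast avoid $W-k$ and $W+k+1$. These cells lie at distance $(1+o(1))r$ from $0$. If $m\equiv0$, they are clearly avoided with probability tending to one.

Otherwise consider the Koenigs function $\psi=\lim_t\theta^{-t}m^t$. It satisfies $\psi\circ m=\theta\psi$ and $\psi'=\prod_{t\ge0}(m'\circ m^t)/\theta$. Thus $\psi'(0)=1$ and $\psi'\ne0$ almost everywhere, so $\psi(X_n)$ has a density, which does not depend on $n$. A visit to the cells in question forces
$$\log|\psi(X_n)|\equiv\log r+o(1)\pmod{\log|\theta|}.$$
This has probability $o(1)$.

The forecasts are therefore computed by a procedure that knows $\mathcal G$ and adaptively queries a set $J$ of at most $r^{-1}\log n$ good $Y_j$. Condition on $\mathcal G_0$, and let $q_J$ be the density of the sum of the good $Y_j$ with $j\notin J$. For $\Sigma$ and the answers $y_j$, the likelihood ratio of the original model to the primed model is
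$$q_J\Big(\Sigma-\sum_{j\in J}y_j\Big)\Big/\,q_\emptyset(\Sigma).$$
Let $N\gg r^{-2}$ be the number of good cells. In the primed model, the centered answers form a martingale whose final value is $o_P(\sqrt N)$, and the centered $\Sigma$ is $O_P(\sqrt N)$. Since $\#J=o(N)$, the local limit theorem shows that the ratio tends to one in probability. ∎

The last step is an adaptive version of the argument of Diaconis and Freedman (1988).

### 2.3 Brownian limit of the estimate

On $C_j$, for $j\in W$, put $\tilde m_n=(T_j+T_{j+1})/(2k)$. This function is $\mathcal G$-measurable and lies within $k^{-1}\log n$ of $m_n$. Let $z_n$ be the least multiple $z$ of $s$ in $[-w,w]$ with $\tilde m_n(z)\le z$. By Lemma 2.1(b), $z_n=o(w)$.

Let $\bar m=\mathbb E[\tilde m_n\mid\mathcal H]$. We have $m(U_{j+k+1})-m(U_j)=(\theta+o(1))r$, and one unit of response corresponds to $r/2$ units of $s$. So Lemma 2.1(c) and (2.2) give, uniformly on $[-w,w]$,
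$$\frac{\bar m(x+su)-\bar m(x)}s=(\theta+o(1))u+\tilde O\big(r+\sqrt{r|u|}\big).\tag{2.3}$$
The increments of $(\tilde m_n-\bar m)/s$ are sums of the terms $\frac r2(D_j-\mathbb E[D_j\mid\mathcal H])$, with half weights at the two ends. Given $\mathcal H$, these terms are independent and have $q$-th absolute moments $O(r^q)$. On good cells their variance is $(1+o(1))\delta$.

The center $z_n$ depends on these terms, and we now remove that dependence. A *configuration* consists of the data in $\mathcal H$, the pairs, a center $z\in s\mathbb Z$ and a level $c$. It determines
$$F_n(u)=c+\frac{\tilde m_n(z+su)-\tilde m_n(z)}s .$$
Under the true law $\mathbb P$, we take $z=z_n$ and $c=c(z_n)$, where $c(z)=(\tilde m_n(z)-z)/s$.

Let $\bar z$ minimize $|\bar m(z)-z|$ over the multiples of $s$ in $[-w,w]$. Under the reference law $\mathbb P^*$, we take for $z$ the multiple of $s$ nearest to $\bar z+k^{-1/2}c'$. Here $c$ and $c'$ are standard normal, independent of each other and of the sample.

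**Lemma 2.4.** *The law of the configuration under $\mathbb P$ is contiguous to its law under $\mathbb P^*$.*

*Proof.* Kolmogorov's inequality gives $\sup|\tilde m_n-\bar m|=O_P(k^{-1/2})$. Since $c(z_n)\le0<c(z_n-s)$, we get $\bar m(z_n)-z_n=O_P(k^{-1/2})$. The same then holds at $\bar z$, and (2.3) yields $z_n-\bar z=O_P(k^{-1/2})$.

We may thus restrict to $|z-\bar z|\le ak^{-1/2}$ with $a$ fixed. There are $O(1/(s\sqrt k))$ such centers, each with $\mathbb P^*$-probability of order $s\sqrt k$.

The responses $Y_i$ with $j_1<i\le j_0+k$ belong to every $T_j$ under consideration and to no pair. At least $k/2$ of them are free. Hence, given $\mathcal H$ and the pairs, $c(z)$ has density $O(s\sqrt k)$. On $\{|c|\le a'\}$, the true law is therefore at most a constant times the reference law.

Finally, $z_n=z$ implies $|c(z)|\le\Delta_z$, where $\Delta_z=c(z-s)-c(z)$. This variable depends only on $\mathcal H$ and the pairs, and it has bounded conditional second moment. Summing over $z$, the event $|c|>a'$ has probability $O(\max_z\mathbb E[(\Delta_z-a')^+\mid\mathcal H])=O(1/a')$. ∎

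From now on, points and cells are expressed in the coordinate $u=(x-z)/s$. In this coordinate, the value of $m_n$ on cell $j$ is
$$v_j=F_n|_{C_j}-\tfrac r4(Y_j+Y_{j+k+1}).$$
We write $i\to j$ if $v_i\in C_j$. For a fixed interval $K=[-R,R]$, let $\mathcal B$ be the union of the frozen cells meeting $K$. Then $|\mathcal B|\lesssim r$.

By Lemma 2.4, it suffices to prove the next two lemmas under $\mathbb P^*$, given $\mathcal H$ and $z$.

**Lemma 2.5.** *(a) The sequence $F_n$ is tight and its limit points are Brownian maps. For $\theta'>|\theta|$, the variables $\sup_u(|F_n(u)|-\theta'|u|)$ are tight.*

*(b) For each $K$, with probability tending to one:*

- *there is no path $i\to j\to l$ of cells of $\mathcal B$, distinct or not;*
- *each cell is the image of $\tilde O(1)$ cells of $\mathcal B$;*
- *the set $\{u\in K:|F_n(u)-u|\le r\log n\}$ has measure $\tilde O(r)$.*

*Proof.* Under $\mathbb P^*$, (2.3) and Donsker's theorem give $F_n\to c+\theta u+B(u)$. Contiguity gives tightness and absolute continuity of the limits under $\mathbb P$. The growth bound follows from (2.3) and Kolmogorov's inequality on the ranges $|u|\le2^i$.

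Because of the independent level $c$, each $v_j$ and each $F_n(u)$ has density at most one. Markov's inequality gives the third claim in (b).

Call $i$ and $j$ close if $|i-j|\le\log^Cn$, with $C$ large. If they are not close, at least half of the cells between them are good. Then $(v_i,v_j)$ has joint density $O((|i-j|\delta)^{-1/2})$. There are $\tilde O(1/r)$ cells in $\mathcal B$, and each has $\tilde O(1+rN)$ others within index distance $N$. Summing over dyadic $N$ gives
$$\sum_{i\ne j\text{ in }\mathcal B}(|i-j|\delta)^{-1/2}\lesssim r^{-2}.$$

All cells have length $\tilde O(\delta)$. So the expected number of arrows $i\to j$ between close cells of $\mathcal B$ is $\tilde O(\delta/r)$. The expected number of other paths $i\to j\to l$ is $\tilde O(r^{-2}\delta|\mathcal B|)$. Both tend to zero. The expected number of pairs in $\mathcal B$ that are not close and have the same image is $\tilde O(r^{-2}\delta)=\tilde O(1)$. This gives the second claim. ∎

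Let $\gamma$ be the $\mathcal N(0,\delta/4)$ density. Define an operator on functions on $K$ by
$$L_nf(y)=\int_Kf(u)\,\gamma(y-F_n(u))\,du .$$
It is a contraction of $L^1(K)$. We write $\|\cdot\|_{(\alpha)}$ for the $\alpha$-Hölder norm on $K$.

**Lemma 2.6.** *For each $K$ there are tight random constants $M$ such that*
$$\|L_nf\|_{(1/20)}\le M\|f\|_{(1/30)},\qquad \sup_x\|L_n\gamma(\cdot-x)\|_\infty\le M\delta^{-0.3}.\tag{2.4}$$

*Proof.* Let $I$ range over the dyadic subintervals of $K$ with $|I|\ge\delta^{0.9}$. Put $\Lambda_I(y)=\int_I\gamma(y-F_n(u))\,du$ for $y\in\mathbb R$. We follow the Fourier method for local times (Berman, 1973). Take $q=100$ and $\beta=0.41$, and let $\partial^\beta$ be the Fourier multiplier $|\xi|^\beta$. Then
$$\mathbb E\|\partial^\beta\Lambda_I\|_q^q\le C\int_{I^q}\int_{\sum\xi_i=0}\prod_i|\xi_i|^\beta e^{-\delta\xi_i^2/8}\;\Big|\mathbb E\,e^{\mathrm i\sum_i\xi_iF_n(u_i)}\Big|\,d\xi\,du .$$

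Order the points as $u_1<\dots<u_q$, and use the variables $\zeta_i=\xi_{i+1}+\dots+\xi_q$ for $1\le i<q$. Let $N_i$ count the good cells strictly between the cells of $u_i$ and $u_{i+1}$. The three factors are bounded as follows.

- The expectation has modulus at most $\prod_i\exp(-c_1N_i\min(\delta\zeta_i^2,1))$.
- The Gaussian factor is at most $\prod_i\exp(-c_1\delta\zeta_i^2)$.
- The product $\prod|\xi_i|^\beta$ is at most a finite sum of terms $\prod|\zeta_i|^{b_i}$, with $b_i\in\{0,\beta,2\beta\}$ and $\sum b_i=q\beta$.

The integral in $\zeta_i$ is $O((\delta(1+N_i))^{-(1+b_i)/2})$. We have $\delta N_i\ge(u_{i+1}-u_i)/2$ unless this gap is $\tilde O(\delta)$. Since $b_i<1$, integration over the gap gives $O(|I|^{(1-b_i)/2})$. Hence
$$\mathbb E\|\partial^\beta\Lambda_I\|_q^q\le C|I|^{1/2+q(1-\beta)/2}.$$
As $\sum_I|I|^{3/2}$ is bounded, we get $\|\partial^\beta\Lambda_I\|_q\le M|I|^{0.285}$ simultaneously for all $I$. The Sobolev embedding, together with $\int\Lambda_I=|I|$, now yields
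$$|\Lambda_I(y)-\Lambda_I(y')|\le M|I|^{0.285}|y-y'|^{0.4},\qquad\|\Lambda_I\|_\infty\le M|I|^{0.485}.\tag{2.5}$$
Taking $|I|$ of order $\sqrt\delta$ proves the second bound in (2.4). Taking $I=K$ bounds $L_n$ on $L^\infty$.

By (2.3) and the inequalities of Doob and Rosenthal, the oscillation of $F_n$ on $I$ has 200-th moment $O(|I|^{100})$. It is therefore at most $M|I|^{0.49}$, simultaneously for all $I$.

Let $\epsilon=|y-y'|\in[\delta^{0.6},1]$. Partition $K$ into dyadic intervals of length $\lambda\in[\epsilon^{3/2},2\epsilon^{3/2})$. Replacing $f$ by its averages on these intervals changes $L_nf$ by at most $M\epsilon^{1/20}\|f\|_{(1/30)}$.

Intervals on which $F_n$ stays $\lambda^{0.49}$ away from $y$ and $y'$ contribute less than any power of $\delta$. For each other interval, half the mass of $\Lambda_I$ lies within $(M+2)\lambda^{0.49}$ of $\{y,y'\}$. Since $\Lambda_K\le M$, there are at most $M\lambda^{-0.51}$ such intervals, after enlarging $M$. By (2.5), they contribute to $|L_nf(y)-L_nf(y')|$ at most
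$$M\lambda^{-0.225}\epsilon^{0.4}\|f\|_\infty\le M\epsilon^{1/20}\|f\|_\infty .$$

For $\epsilon<\delta^{0.6}$, use $|\gamma'|\le C\delta^{-1/2}\gamma*\gamma$. This bounds the increment by $M\epsilon\delta^{-1/2}\|f\|_\infty\le M\epsilon^{1/6}\|f\|_\infty$. ∎

Interpolation in (2.4) gives an inequality of the type of Lasota and Yorke (1973):
$$\|L_nf\|_{(1/30)}\le\tfrac12\|f\|_{(1/30)}+M\|f\|_1 .\tag{2.6}$$
Also $\|L_nf\|_{(1/30)}\le C\delta^{-1}\|f\|_1$. It follows that
$$\sup_t\|L_n^t1\|_\infty\le M,\qquad\|L_n^tf\|_{(1/30)}\le M\|f\|_1\quad(t\ge\ell/2).\tag{2.7}$$

### 2.4 Attractors of a Brownian map

**Lemma 2.7.** *Almost surely, a Brownian map $F$ has a finite, nonzero number of ergodic densities. They are continuous, and every invariant density is a convex combination of them. The support $A$ of each ergodic density $g$ is a finite union of compact intervals. It has an open neighborhood $V$ with $F(\overline V)\subset A$, and $g$ is the only invariant density supported in $\overline V$.*

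We call $V$ the *trap* of $g$.

*Proof.* We may take $F(u)=c+\theta u+B(u)$. A large interval $K$ absorbs every orbit and is mapped into its own interior. Let $Lf$ be the image of $f(u)\,du$ under $F$. Passing to the limit under $\mathbb P^*$ shows that $L$ satisfies (2.6) and the first bound in (2.4).

Hence $L$ is compact and power bounded on $C^{1/30}(K)$. Its fixed space has finite dimension and contains the limit points of all Cesàro averages. Since Hölder functions are dense in $L^1$, it contains every invariant density. The splitting of an invariant density along invariant sets must therefore terminate. This proves the first two sentences.

Fix $g$. We have $F(A)=A$, and $A$ has a component of positive mass. The components containing its successive images have at least the same mass, so there are finitely many of them. By ergodicity, their union is $A$.

Let $E=\{e\in\partial A:F(e)\in\partial A\}$. We show that $E$ is empty, which gives the required $V$ by continuity. Uniqueness then follows, because the other ergodic densities are continuous and singular to $g$, and so vanish on $A$.

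Let $Z$ be the set of points where $F$ has a one-sided local extremum. Almost surely $Z$ is Lebesgue null. It contains $E$, since components of $A$ map into components. The local extreme values of $F$ form a countable set that moves with $c$, whereas $Z$ does not move. So almost surely no local extreme value lies in $Z$.

Consequently no point of $E$ has a preimage in the interior of $A$, and all its preimages in $A$ lie in $E$. As $F(A)=A$, the map $F$ permutes $E$, and each point of $E$ has exactly one preimage in $A$.

Suppose that $e_1,\dots,e_q$ is a cycle in $E$, with indices modulo $q$. Assume that $e_1$ is a left endpoint; the other case is symmetric. Choose disjoint closed intervals $J_i$ with rational endpoints, each containing $e_i$ in its interior and no other point of $\partial A$. Let $b_i$ be the endpoint of $J_i$ that lies in $A$.

For $x\in J_i$, let $\Psi_i(x)$ be the minimum of $F$ between $x$ and $b_i$ if $e_{i+1}$ is a left endpoint, and the maximum otherwise. Then $\Psi=\Psi_q\circ\dots\circ\Psi_1$ is continuous and nondecreasing on an interval around $e_1$, and it fixes $e_1$.

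Suppose that $\Psi(x_1)\ge x_1$ for some $x_1>e_1$ very near $e_1$. Put $x_{i+1}=\Psi_i(x_i)$ for $i<q$. Let $G$ be the union of the segments from $e_i$, included, to $x_i$, excluded. A point of $A$ mapped into segment $i+1$ lies in $J_i$, by compactness and uniqueness of the preimage. By the definition of $\Psi_i$, it then lies in segment $i$. So $A\cap F^{-1}G\subset G$, while $G$ has mass strictly between $0$ and $1$. This contradicts ergodicity.

Hence, for some integer $l$, the point $e_1$ belongs to the set $Z_l$ of those $x\in Z$ in the domain of $\Psi$ such that
$$0\le\Psi(x')-\Psi(x)\le x'-x\quad\text{for all }x'\in(x,x+1/l)\text{ in the domain}.$$
On $Z_l$ the function $\Psi$ is locally Lipschitz. Thus $(\Psi-\mathrm{id})(Z_l)$ is a null set that contains $0$.

Fix one of the countably many choices of $l$, the $J_i$, the $b_i$ and the types of extremum. Let $\chi$ be smooth with compact support, equal to $1$ near $J_q$ and to $0$ near the other $J_i$. Replacing $F$ by $F+t\chi$ replaces $\Psi$ by $\Psi+t$ and preserves $Z_l$. So the event $0\in(\Psi-\mathrm{id})(Z_l)$ holds for $F+t\chi$ only for a null set of $t$. By the Cameron–Martin theorem, the laws of $F+t\chi$ are all equivalent. By Fubini's theorem, the event has probability zero. ∎

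### 2.5 Asymptotic distribution of the cycle

Pass to a subsequence and apply Skorokhod's representation to $F_n$ and the tight constants above. We may then assume that, almost surely, $F_n\to F$ locally uniformly and the preceding bounds hold for large $n$, for each integer $R$, with constants independent of $n$. We condition on $F$ and $\mathcal G$ and iterate $m_n'$.

Choose $K=[-R,R]$ so large that $|F_n(u)|+1\le\theta''\max(|u|,R)$ for some $\theta''<1$. The forecast enters $K$ in $O(\log n)$ steps, at a point $u_0$. It then stays in $K$ and never returns to an earlier cell outside it.

The values of $m'_n$ on good cells are independent. For $u$ in a good cell, the density $p(u,\cdot)$ of the value satisfies
$$p(u,y)\le(1+\tilde O(r))\,\gamma(y-F_n(u))\,\mathbf 1\{|y-F_n(u)|\le\tfrac r2\log n\}.\tag{2.8}$$
By Lemma 2.5(b), a point $u\in\mathcal B$ leads to a good cell in at most two steps. Give it the density $p(u,\cdot)$ of that cell. Let the *class* $[u]$ consist of the points of $K$ that lie in, or lead to, the same good cell as $u$. Every class has measure $\tilde O(\delta)$. The classes that contain a frozen cell have total measure $\tilde O(r)$.

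Skip the frozen steps. Until a class is repeated, the forecast is then a Markov chain $(u_t)$ with transition density $p$. For large $n$ it cannot leave a trap. An interval of length $r\log n$ meets $\tilde O(1)$ frozen cells, so
$$p(u,\mathcal B)\lesssim r\quad\text{for all }u\in K.\tag{2.9}$$
Hence only $\tilde O(1)$ steps are skipped, in expectation, up to time $r^{-1}\log n$.

**Lemma 2.8.** *Let $p^t$ be the $t$-step transition density.*

*(a) We have $p^t\le\delta^{-1/3}$ for $t\ge2$, and $p^t\lesssim1$ for $t\ge\ell$.*

*(b) Uniformly in $u_0\in K$, the point $u_{3\ell}$ lies in a trap with probability tending to one.*

*(c) Let $g$ have trap $V$. There is a function $\epsilon_n=o(1)+e_n$ on $K$, with $0\le e_n\lesssim1$ and $\int e_n\lesssim r$, such that for all $u\in V$ and $t_0\ge2\ell$,*
$$\Big|\frac1\ell\sum_{t=t_0}^{t_0+\ell-1}p^t(u,y)-g(y)\Big|\le\epsilon_n(y).$$

*Proof.* Put $\mathcal Pf(y)=\int_Kf(u)p(u,y)\,du$. For $f\ge0$, (2.8) gives
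$$\mathcal Pf\le2L_nf+\frac Cr\int_{\mathcal B}f,\qquad\|\mathcal Pf-L_nf\|_1\lesssim r\|f\|_1+\int_{\mathcal B}f.\tag{2.10}$$
Together with (2.4) and (2.9), this bounds $p^2$.

For $f=p(u,\cdot)$, telescoping gives $\|\mathcal P^{\ell-2}f-L_n^{\ell-2}f\|_1\lesssim r$. Since $\gamma\le C/r$, one more step and (2.7) give $\mathcal P^{\ell-1}f\le2L_n^{\ell-1}f+\tilde O(1)\lesssim1$. The Markov property extends both bounds to larger $t$. This proves (a).

Let $e(y)=\int_K|p(u,y)-\gamma(y-F_n(u))|\,du$. By (2.8) and (2.10), $e\lesssim1$ and $\int e\lesssim r$. Now take $f=p^{t_0-\ell}(u,\cdot)$, so that $\mathcal P^af\lesssim1$ for all $a\ge0$. Telescoping gives, pointwise,
$$|\mathcal P^af-L_n^af|\lesssim\sum_{b<2\ell}L_n^be\qquad(a<2\ell).$$
The right side does not depend on $u$ or $t_0$. By (2.7), it provides $e_n$.

Also by (2.7), the averages $\ell^{-1}\sum_{a=\ell}^{2\ell-1}L_n^af$ are precompact in $C(K)$. Their masses tend to one, and they are $L_n$-invariant up to $2/\ell$ in $L^1$. So every limit point is an invariant density of $F$. Such a density is supported in the traps, which proves (b). If $u\in V$, it is supported in $\overline V$ and so equals $g$. This proves (c). ∎

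**Proof of Theorem 2.2.** Put $\omega(u,v)=p(u,[v])$. The size of the classes and the bound $\mathcal P1\lesssim1$ give
$$\omega\lesssim r,\qquad\int_K\omega(u,v)\,du\lesssim\delta,\qquad\int_K\omega(u,v)\,dv\lesssim\delta.\tag{2.11}$$
We consider times $t'\le t=O(1/r)$. Note that $\mathbb E\,\omega(u_t,u_{t'})=\mathbb P(u_{t+1}\in[u_{t'}])$.

*Short returns.* If $t'<t$, this probability is $\tilde O(\delta^{2/3})$ by Lemma 2.8(a). Such terms with $t'\le6\ell$ or $t-t'\le6\ell$ therefore have total expectation $\tilde O(r^{1/3})$.

By (2.8) and Lemma 2.5(b), $\omega(u,u)$ vanishes outside a set of measure $\tilde O(r)$. So the terms with $t'=t$ also have total expectation $\tilde O(r^{1/3})$. In particular, the first $3\ell$ steps take no part in a repetition, with probability tending to one. By Lemma 2.8(b), we may thus start the chain in the trap $V$ of some $g$.

*The collision rate.* Put $\kappa=\frac32\|g\|_2^2$ and $f_\pm=(g\pm\epsilon_n)^+$. By (2.4), $L_ng\to g$ uniformly. Hence $f_\pm$ and $\mathcal Pf_\pm$ are $\tilde O(1)$, and they equal $g+o(1)$ up to an error of $L^1$ norm $\tilde O(r)$. By Lemma 2.1(c) and the continuity of $g$,
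$$\iint\omega(u,v)f_\pm(u)f_\pm(v)\,du\,dv=\sum_{\text{classes }C}\int_C\mathcal Pf_\pm\int_Cf_\pm=(\kappa+o(1))\,\delta.\tag{2.12}$$

Let the measure $\Gamma_n$ place the mass $\omega(u_t,u_{t'})$ at each point $\sqrt\delta\,(t',t)$ with $t'\le t$. We claim that $\Gamma_n$ converges vaguely, in probability, to $\kappa\,dx\,dy$ on $\{0\le x\le y\}$.

Divide time into stretches of length $\ell$, and call two stretches *near* if their indices differ by at most two. By the estimate on short returns, we may drop the first three stretches and all pairs $(t',t)$ in near stretches.

Take one uniformly chosen time in each of at most four stretches, no two of them near. By Lemma 2.8(c) and the Markov property, the joint density of the positions lies between $\prod f_-$ and $\prod f_+$. So (2.12) gives the required first moment for the mass of any rectangle. It also gives the required second moment, apart from products $\omega(u_{t_1},u_{t_1'})\,\omega(u_{t_2},u_{t_2'})$ in which a time of one factor is near a time of the other. There are two cases.

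- *Exactly one such proximity.* There are $\tilde O(r^{-3})$ quadruples. The other two times are isolated, so Lemma 2.8(a) and (2.11) bound each expectation by $\tilde O(\delta^2)$.
- *At least two proximities.* There are $\tilde O(r^{-2})$ quadruples, and each expectation is $\tilde O(r\delta)$.

Both cases contribute $\tilde O(r)$. This proves the claim.

*The first repetition.* We use a compensator argument, as in Brown (1983). Let $\rho$ be the first time at which $u_\rho\in[u_\sigma]$ for some $\sigma<\rho$. Before that time the visited classes are disjoint, so
$$\mathbb P(\rho=t+1,\ \sigma=t'\mid u_0,\dots,u_t)=\omega(u_t,u_{t'})\,\mathbf 1\{\rho>t\}.$$
The sum of the right side over $t'\le t$ and over $t$ is the compensator of a single jump. It has second moment at most $2$, so we may take expectations and pass to the limit.

Any limit $(\sigma^*,\rho^*)$ of $\sqrt\delta(\sigma,\rho)$ in $[0,\infty]^2$ thus has, on $\{\rho^*<\infty\}$, the density $\kappa\,\mathbb P(\rho^*>y)\,\mathbf 1\{0<x<y\}$. Hence $\mathbb P(\rho^*>y)=e^{-\kappa y^2/2}$, and $\sigma^*/\rho^*$ is uniform and independent of $\rho^*$.

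For $m_n'$, the quantities $\rho_n$ and $\Pi_n$ differ from $\rho$ and $\rho-\sigma$ by $o_P(1/r)$. Since $k/n=h(0)\sqrt{2\delta}$, we obtain the limit in (iii), conditionally on $F$ and on the trap. The conditional law of $(\mathcal R,\mathcal U)$ depends on neither, which gives the independence. The index of the trap is tight, so it converges jointly with $F$ along a further subsequence.

*The shape of the cycle.* For continuous $\varphi$, Lemma 2.8(c) and Chebyshev's inequality give
$$\sqrt\delta\sum_{t\le y/\sqrt\delta}\varphi(u_t)\longrightarrow y\int\varphi g$$
in probability, locally uniformly in $y$. Apply this between $\sigma$ and $\rho$. The uniform law on the cycle then tends to $g(u)\,du$. Since $F(\overline V)\subset A$, the cycle also lies within $o(1)$ of the support $A$ of $g$. This proves (ii).

The cycle closes before time $r^{-1}\log n$ with probability tending to one. Lemma 2.3 therefore transfers these conclusions from $m_n'$ to $m_n$. Finally, (i) follows from Lemma 2.5(a), because the rescaled $m_n$ is within $r\log n$ of $F_n$. ∎

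**Proof of Theorem 2.1.** By Theorem 2.2, all subsequential limits of $k\rho_n/n$, $k\Pi_n/n$ and $\operatorname{diam}\mathcal O_n/s$ are almost surely positive and finite. All subsequential limits of $\Pi_n/\rho_n$ are uniform. ∎

**Remark 2.1.** Theorem 2.1 holds along the full sequence. In Theorem 2.2 we do not identify the joint law of $(F,g)$. In particular, we do not determine which attractor is selected when there are several.

**Remark 2.2.** The lower bound on $k$ ensures that $k^{-1/2}\ll r$. The forecast then ends in a region much narrower than one neighborhood, where the entering and leaving responses are distinct. We prove nothing for $k\le n^{2/3}$.

## 3 Application to long-horizon forecasting

With one lag, the calibration used by Rakotomarolahy (2012) is $k=\lfloor n^Q\rfloor$ with $Q=2p/(2p+1)$, where $p$ is the degree of smoothness. Assumption 2.2 holds for every $p\ge2$. Under Assumption 2.1, the period then has order $n^{1/(2p+1)}$ and the amplitude has order $n^{-(2p-1)/(2p+1)}$. For the standard choice $p=2$, these orders are $n^{1/5}$ and $n^{-3/5}$.

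Consider a Gaussian AR(1) or Gaussian white noise. The optimal forecast converges to the mean, yet the iterated $k$-NN forecast oscillates forever with probability tending to one. Persistent movement of this forecast is therefore no evidence of a cycle, or of nonlinearity, in the series. The period grows with the sample size, while the amplitude is of smaller order than the standard error $k^{-1/2}$.

The empirical forecasts of Rakotomarolahy (2012) use several lags, exponential weights and very few neighbors. They motivated our question, but our theorems do not cover them.

## 4 Conclusion

Under Assumptions 2.1 and 2.2, we have determined the long-run behavior of the iterated $k$-NN forecast with one lag and equal weights. It ends in a cycle with period of order $n/k$ and amplitude of order $n/k^2$. An invariant density of a Brownian map governs the shape of the cycle, and a birthday law governs its length. Several lags, unequal weights and smaller $k$ remain open.

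## References

[1] Aldous, D. and J. Pitman (2001), "Invariance principles for non-uniform random mappings and trees", Technical Report 594, Department of Statistics, Berkeley.

[2] Bach, E., R. Baptista, D. Sanz-Alonso and A. Stuart (2024), "Machine learning for inverse problems and data assimilation", arXiv:2410.10523.

[3] Berman, S.M. (1973), "Local nondeterminism and local times of Gaussian processes", Indiana University Mathematics Journal 23, 69-94.

[4] Brown, T.C. (1983), "Some Poisson approximations using compensators", Annals of Probability 11, 726-744.

[5] Diaconis, P. and D. Freedman (1988), "Conditional limit theorems for exponential families and finite versions of de Finetti's theorem", Journal of Theoretical Probability 1, 381-410.

[6] Freedman, D. (1975), "On tail probabilities for martingales", Annals of Probability 3, 100-118.

[7] Gao, Y., Y. Hou and Z. Lin (2026), "Nearest-neighbor radii under dependent sampling", arXiv:2605.14343.

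[8] Grebogi, C., E. Ott and J.A. Yorke (1988), "Roundoff-induced periodicity and the correlation dimension of chaotic attractors", Physical Review A 38, 3688-3692.

[9] Harris, B. (1960), "Probability distributions related to random mappings", Annals of Mathematical Statistics 31, 1045-1062.

[10] Kim, J.H., R. Montenegro, Y. Peres and P. Tetali (2010), "A birthday paradox for Markov chains with an optimal bound for collision in the Pollard rho algorithm for discrete logarithm", Annals of Applied Probability 20, 495-521.

[11] Kloeckner, B. and N. Mihalache (2022), "An invitation to rough dynamics: zipper maps", arXiv:2210.13038.

[12] Lasota, A. and J.A. Yorke (1973), "On the existence of invariant measures for piecewise monotonic transformations", Transactions of the American Mathematical Society 186, 481-488.

[13] Mack, Y.P. (1981), "Local properties of k-NN regression estimates", SIAM Journal on Algebraic and Discrete Methods 2, 311-323.

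[14] Petrov, V.V. (1975), "Sums of Independent Random Variables", Springer, Berlin.

[15] Platzer, P., P. Yiou, P. Naveau, P. Tandeo, Y. Zhen, P. Ailliot and J.-F. Filipot (2020), "Using local dynamics to explain analog forecasting of chaotic systems", arXiv:2007.14216.

[16] Rakotomarolahy, P. (2012), "Statistical properties of nearest neighbor regression function estimate for strong mixing processes", hal-00725841.

[17] Stone, C. (1977), "Consistent nonparametric regression", Annals of Statistics 5, 595-645.

[18] Yakowitz, S. (1987), "Nearest-neighbour methods for time series analysis", Journal of Time Series Analysis 8, 235-247.
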